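\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rd}{round}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\e}{\bm{e}}
\newcommand{\p}{\bm{p}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\Adet}{\mathcal{A}_{\textnormal{det}}}
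\newcommand{\Agzr}{\mathcal{A}_{\textnormal{det-gzr}}}

\title{Deterministic Algorithms Compute Approximate Stationarities\\ of Lipschitzians from Almost Every Starting Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of Goldstein's approximately stationary points of a Lipschitz function on $\R^d$ with a local oracle. Randomized algorithms need a number of calls that is independent of $d$. Tian and So \cite{TS} and Jordan et al.\ \cite{JKLSZ} showed that deterministic algorithms need $\Omega(d)$ calls, and the worst case is now known to be exponential in $d$ \cite{K1,DY}.

We determine the smoothed complexity of the problem. Let a deterministic algorithm, which sees the function only relative to its starting point, start at a random point of a cube of side $\sigma$. At fixed accuracy, the optimal expected number of calls is $d+\log(1/\sigma)$ up to logarithmic factors, unless $\sigma$ is doubly exponentially small in $d$. Thus an exponentially small perturbation of the start reduces the exponential complexity to a nearly linear one, for every Lipschitz function. On the other hand, no distribution of the start makes such an algorithm dimension-free, and none gives a zero-respecting method a finite-time guarantee.
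\end{abstract}

\section{Introduction}

Nonconvex nonsmooth problems are often attacked by running a deterministic method from a randomly chosen point. Full-batch training of ReLU networks and nonsmooth BFGS \cite{LO} are two examples. The complexity theory of such problems covers algorithms that draw random numbers freely, and deterministic algorithms whose starting point is known to an adversary. It gives very different answers in the two cases, and neither describes this practice.

Consider the problem
\[
\min_{\x\in\R^d} f(\x),
\]
where $f$ is $L$-Lipschitz and its value at the starting point exceeds $\inf f$ by at most $\Delta$. Getting near a point with a small subgradient takes exponentially many oracle calls \cite{KS1}. The standard goal is therefore $(\epsilon,\delta)$-Goldstein approximate stationarity (GAS, see Definition~\ref{def:gas}). Zhang et al.\ \cite{Zhang} gave a randomized algorithm for GAS with dimension-free complexity
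\begin{equation}\label{eq:rate}
\widetilde O\left(\frac{\Delta L^2}{\delta\epsilon^3}\right).
\end{equation}
Tian and So \cite{TS} asked whether it can be derandomized. They, and independently Jordan et al.\ \cite{JKLSZ}, proved that deterministic algorithms need $\Omega(d)$ calls. Recently, Kornowski \cite{K1} and Ding and Yuan \cite{DY} raised the bound to $2^{\Omega(d)}$, which is the correct order at small fixed accuracy.

Each of these hard functions is built around the finitely many points that the algorithm visits from one given start. The results thus leave open whether determinism is costly at a typical start or only at a few exceptional ones. We answer this question, which asks for a smoothed analysis in the sense of Spielman and Teng \cite{ST}.

\subsection{Our Results and Techniques.}

The algorithm is fixed first, an adversary then chooses $f$, and the start $\bxi$ is drawn last. The algorithm has oracle access to $f(\bxi+\cdot)-f(\bxi)$. This expresses the usual invariance of optimization methods under translations and additive constants. It also keeps the question meaningful, because an algorithm that could read the digits of $\bxi$ would simply be a randomized one.

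Theorem~\ref{thm:upper} shows that, at fixed accuracy and for every Lipschitz function:
\begin{center}
\fbox{A deterministic algorithm computes GAS with $\widetilde O(d)$ function values from most starts.}
\end{center}
Here ``most'' means all but a fraction $\gamma$ of \emph{every} cube of side $\sigma$, and the cost is logarithmic in $1/\sigma$ and $1/\gamma$. For $d\ge L^2/\epsilon^2$, the full bound is $\widetilde O(d)$ times \eqref{eq:rate}, which matches the rate of the randomized zeroth-order method of \cite{KS2}. To our knowledge, no subexponential bound was known for a deterministic method on this function class, even with a random start.

The factor $d$ cannot be removed. Theorem~\ref{thm:lower} shows that, even with an arbitrary local oracle:
\begin{center}
\fbox{For every initial distribution, deterministic algorithms need $\Omega(d)$ calls to compute GAS.}
\end{center}
Moreover, general zero-respecting methods, such as gradient descent, momentum methods and BFGS, have no finite-time guarantee from a random start, already in the plane. Both main theorems of \cite{TS} therefore survive random initialization, and their linear bound becomes tight up to logarithms. Finally, Theorem~\ref{thm:tiny} shows that the term $\log(1/\sigma)$ is nearly optimal.

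The difficulty in the upper bound is adaptivity. A random start makes the first queries random, but the function can then steer the iterates into a small region where a hard instance is waiting. We show that it cannot do so without revealing information about the start. Near a nonstationary point, finite differences detect a slope with constant probability at each of many scales. Since $f$ is bounded below, it has a different slope somewhere along the same line. Bisection on the difference of the two slopes produces a short \emph{fingerprint}, and a packing argument shows that each fingerprint is shared by an exponentially small fraction of the starts. The fingerprint selects finite-difference stencils from a table in which no Lipschitz function can spoil many entries. Theorem~\ref{thm:plain} gives a second method that has no table and is polynomial in $d$ at fixed accuracy. It uses only bisection and one fixed stencil.

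The difficulty in the lower bound is that one function must reproduce the resisting oracle of \cite{TS} \emph{exactly}, at most translates of the query set at once. We obtain such a function from a sawtooth that is invariant, on most of the line, under any prescribed finite set of shifts.

\subsection{Related Work.}

\paragraph{Asymptotic Analysis.}
The subgradient method approaches Clarke stationary points of stratifiable functions \cite{DDKL}, but it can fail on general Lipschitz functions \cite{DD}. Bianchi et al.\ \cite{BHS} use random initialization to keep the iterates away from points of nondifferentiability. These results give no complexity bounds.

\paragraph{Nonasymptotic Analysis.}
The method of \cite{Zhang} was refined in \cite{DDLPY,TZS,CMO}, and its rate is optimal among zero-respecting methods \cite{K2}. Deterministic versions based on bisection are known for slightly smooth functions \cite{JKLSZ} and under a bound on a nonconvexity modulus \cite{KL}. We make no such assumption. Our descent loop follows the online-learning analysis of \cite{CMO,KS2}. The choice of a direction that avoids all chords in Theorem~\ref{thm:tiny} is due to Kornowski \cite{K1}.

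\paragraph{Derandomization.}
Taking randomness from a typical input is an idea of Goldreich and Wigderson \cite{GW}; see also \cite{Zimand}. In our setting the function is adversarial and its random shift is not observed, so the main task is to find a source of entropy. Our table is a disperser in the spirit of \cite{Sipser}, and the rounding rule is from Hoza and Klivans \cite{HK}. The single-stencil method is related to randomly shifted quadrature \cite{CP} and random Cayley graphs \cite{AR}. The sawtooth is an explicit Rokhlin tower \cite{KW}.

\paragraph{Notation.}
Norms are Euclidean, $\B_r(\x)$ is a closed ball, $\mathbb{S}^{d-1}$ is the unit sphere, $\e_i$ is the $i$-th coordinate vector, and $[n]=\{1,\dots,n\}$. Cubes are axis-parallel. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise, and $\widetilde O(\cdot)$ hides logarithmic factors.

\paragraph{Organization.}
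Section~\ref{sec:prel} collects the background. Section~\ref{sec:main} contains the model, the theorems and their proofs. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

\subsection{Generalized Differentiation and Approximate Stationarity}

\begin{definition}[Goldstein approximate stationarity \cite{Goldstein}]\label{def:gas}
For Lipschitz $f$, the Clarke subdifferential $\partial f(\x)$ is the convex hull of all limits of gradients along sequences tending to $\x$. Let
\[
\partial_\delta f(\x)\coloneqq\conv\textstyle\bigcup_{\y\in\B_\delta(\x)}\partial f(\y).
\]
A point $\x$ is $(\epsilon,\delta)$-GAS if $\dist(\bm0,\partial_\delta f(\x))\le\epsilon$.
\end{definition}

The set $\partial_\delta f(\x)$ is convex and compact. It therefore contains the mean of $\nabla f$ under any absolutely continuous distribution on $\B_\delta(\x)$.

\subsection{Finite-Difference Estimators}

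A \emph{stencil} of size $n$ is a list $P=((t_l,\p_l))_{l\in[n]}$ of points of $[0,1]\times\mathbb{S}^{d-1}$. A \emph{random stencil} has independent uniform entries. Given a radius $\rho>0$ and a scale $\tau>0$, put
\[
G^\tau_Pf(\y,\w)\coloneqq\frac{d}{2\rho\tau n}\sum_{l=1}^n\Big(f(\y-\tau t_l\w+\tau\rho\p_l)-f(\y-\tau t_l\w-\tau\rho\p_l)\Big)\p_l .
\]
Let $\bar G^\tau f(\y,\w)$ be its expectation over a random stencil. We omit $\tau$ when $\tau=1$.

\begin{fact}\label{fct:G}
Let $f$ be $1$-Lipschitz, and let $f_r(\y)$ be the mean of $f$ over $\B_r(\y)$.
\begin{itemize}
\item[(a)] $\bar G^\tau f(\y,\w)=\int_0^1\nabla f_{\rho\tau}(\y-\tau t\w)\,\mathrm dt$. Hence
$\langle\bar G^\tau f(\y,\w),\w\rangle\le\tau^{-1}\big(f(\y)-f(\y-\tau\w)\big)+2\rho$.
\item[(b)] There are absolute constants $c_0,C_0>0$ such that, for a random stencil, $\|\bm a\|\le2$ and $|\theta|\le c_0$,
\[
\E\exp\Big(\theta n\big\langle G_Pf(\y,\w)-\bar Gf(\y,\w),\bm a\big\rangle\Big)\le\exp(C_0\theta^2n).
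\]
\item[(c)] If every function value involved changes by at most $\eta$, then $G^\tau_Pf$ and $\bar G^\tau f$ change by at most $d\eta/(\rho\tau)$.
\end{itemize}
\end{fact}
\begin{proof}
Part (a) follows from the sphere formula for $\nabla f_r$ \cite{FKM} and from $|f_r-f|\le r$. For (b), fix $t$. The map
$\p\mapsto\big(f(\y-t\w+\rho\p)-f(\y-t\w-\rho\p)\big)/(2\rho)$
is odd and $1$-Lipschitz, and $\p\mapsto\langle\p,\bm a\rangle$ is odd and $2$-Lipschitz. Both have sub-Gaussian norm $O(d^{-1/2})$ \cite[Theorem 5.1.4]{V}. So $d$ times their product has sub-exponential norm $O(1)$ \cite[Lemma 2.7.7]{V}, uniformly in $t$. Centering, \cite[Proposition 2.7.1]{V} and independence give the bound. Part (c) is immediate.
\end{proof}

\section{Smoothed Complexity of Deterministic Algorithms}\label{sec:main}

\subsection{Settings}

\paragraph{Local Oracle.}
Queried at a point, a local oracle returns the germ of the function there, that is, the function up to agreement on some neighborhood of the point. This determines the value and all generalized derivatives. Our lower bounds allow this oracle, while our algorithms use only function values.

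\paragraph{Algorithm Class.}
An algorithm started at $\bxi$ interacts with $f_{\bxi}\coloneqq f(\bxi+\cdot)-f(\bxi)$. It queries points $\z^{(1)}=\bm0,\z^{(2)},\dots$, and its iterates are $\x^{(t)}=\bxi+\z^{(t)}$. Following \cite{TS}, we consider two classes.
\begin{itemize}
\item $\Adet$: each $\z^{(t)}$ is determined by the germs of $f_{\bxi}$ at $\z^{(1)},\dots,\z^{(t-1)}$.
\item $\Agzr$ (general zero-respecting): in addition, $z^{(t)}_i=0$ unless one of these germs depends on the $i$-th coordinate.
\end{itemize}
Algorithms may depend on the numerical parameters of the problem.

\paragraph{Function Class.}
The function $f:\R^d\to\R$ is $L$-Lipschitz, and $0<\epsilon\le L$. A start $\bxi$ is \emph{admissible} if $f(\bxi)-\inf f\le\Delta$. An algorithm is \emph{$(\sigma,\gamma)$-reliable} if, for every such $f$ and every cube $Q$ of side $\sigma$,
\[
\vol\{\bxi\in Q:\ \bxi\text{ is admissible and the output from }\bxi\text{ is not }(\epsilon,\delta)\text{-GAS}\}\le\gamma\vol Q.
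\]
The \emph{smoothed complexity} is
\[
\mathcal T(d,\sigma)\coloneqq\inf_{A\in\Adet}\ \sup_{f,Q}\ \E_{\bxi\sim\mathrm{Unif}(Q)}\Big[\inf\{t:\x^{(t)}\text{ is }(\epsilon,\delta)\text{-GAS}\}\Big].
\]
Here $Q$ ranges over the cubes of side $\sigma$ that consist of admissible starts, and $A$ over the algorithms for which the integrand is measurable.

\subsection{Main Results}

Write $\ell\coloneqq\log\big(2+d+\frac L\epsilon+\frac{\Delta}{\delta\epsilon}\big)$ and $\ell_\sigma\coloneqq\log\big(2+\frac\delta\sigma\big)$.

\begin{theorem}[nearly linear complexity]\label{thm:upper}
For all $\sigma>0$ and $\gamma\in(0,1)$, there is a $(\sigma,\gamma)$-reliable $A\in\Adet$ that uses
\[
O\left(\frac{L^2}{\epsilon^2}\left[\Big(1+\frac{\Delta}{\delta\epsilon}\Big)N+d\log\frac2\gamma\right]\right)
\]
function values, where $N\coloneqq d\ell^2+\ell\,\frac{L^2}{\epsilon^2}\log\frac2\gamma+\ell_\sigma$.
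\end{theorem}

This algorithm consults an exponentially large table. The next result shows that polynomial complexity in $d$ does not depend on such a device.

\begin{theorem}[a single stencil]\label{thm:plain}
There is a stencil of size $(2dL/\epsilon)^{O(L/\epsilon)}$, depending only on $d$ and $L/\epsilon$, with the following property. For all $\sigma>0$ and $\gamma\in(0,1)$, a descent method that uses bisection and finite differences on scaled copies of this stencil is $(\sigma,\gamma)$-reliable. Its number of function values and arithmetic operations is at most
\[
(2dL/\epsilon)^{O(L/\epsilon)}\Big(1+\frac\Delta{\delta\epsilon}\Big)\Big(\ell+\ell_\sigma+\log\frac1\gamma\Big).
\]
\end{theorem}

In the other direction, we have two impossibility results.

\begin{theorem}[arbitrary initial distribution]\label{thm:lower}
Let $\gamma\in(0,1)$, $\epsilon\le\gamma L/26$ and $\delta\epsilon\le\gamma\Delta/10$. Suppose that either
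\begin{itemize}
\item[(i)] $A\in\Adet$ and $T\le d-1$, or
\item[(ii)] $A\in\Agzr$, $d\ge2$ and $T<\infty$.
\end{itemize}
Then, for every probability measure $\mu$ on $\R^d$, there is an $L$-Lipschitz $f$ with $\sup f-\inf f\le\Delta$ such that, on a set of starts of $\mu$-measure at least $1-\gamma$, none of $\x^{(1)},\dots,\x^{(T)}$ is $(\epsilon,\delta)$-GAS.
\end{theorem}

When $\mu$ is a point mass, this recovers the two main theorems of \cite{TS} up to constants. It also shows that Theorem~\ref{thm:upper} cannot be obtained by freezing the random numbers of \cite{Zhang}. Every frozen version fails from most starts on some function.

\begin{theorem}[tiny perturbations]\label{thm:tiny}
Let $d\ge2$, $\epsilon<L/10$ and $\delta\le\Delta/(2L)$. Suppose that
\[
T\le e^{(d-1)/64}\qquad\text{and}\qquad\sigma\le\frac{\delta\,(8T)^{-T}}{16\sqrt d}.
\]
For every $A\in\Adet$, there are an $L$-Lipschitz $f$ and a cube $Q$ of side $\sigma$, consisting of admissible starts, such that none of $\x^{(1)},\dots,\x^{(T)}$ is $(\epsilon,\delta)$-GAS for any $\bxi\in Q$.
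\end{theorem}

\begin{corollary}[smoothed complexity]\label{cor}
Fix $L,\Delta$, $\epsilon\le L/52$ and $\delta\le\Delta/(2L)$. If $d\ge2$ and $\ell_\sigma\le e^{(d-1)/64}$, then
\[
\Omega\Big(d+\frac{\ell_\sigma}{\log(2+\ell_\sigma)}\Big)\le\mathcal T(d,\sigma)\le O\big(d\log^2d+\ell_\sigma\big),
\]
where the constant on the right depends on the fixed parameters. The algorithm attaining the upper bound reaches a GAS point from almost every admissible start.
\end{corollary}

\subsection{Proofs}

\subsubsection{The Algorithms}

Replacing $f$ by $f(\delta\,\cdot)/(L\delta)$, we assume $L=\delta=1$ and $\epsilon\le1$. A cube of side $\sigma$ is tiled by cubes of side $\sigma/\lceil\sigma d\rceil$, so we also assume $\sigma\le1/d$. This increases $\ell_\sigma$ by $O(\ell)$. Set
\[
\rho\coloneqq\frac{\epsilon}{200},\qquad\lambda\coloneqq\frac{\epsilon}{100\sqrt d},\qquad m\coloneqq\Big\lceil\frac{144}{\epsilon^2}\Big\rceil,\qquad R\coloneqq\frac{8\Delta}{\epsilon}+1 .
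\]

\paragraph{The Descent Loop.}
For a \emph{shift} $\theta\in\{0,\dots,d\}$, consider the grid $\lambda\big(\frac{\theta}{d+1}+\Z\big)$. Let $\rd_\theta(\y)$ replace each coordinate of $\y$ by the midpoint of its half-open grid cell. Each coordinate lies at distance less than $\lambda'\coloneqq\lambda/(2d+2)$ from at most one of the $d+1$ grids. Hence some grid is at distance at least $\lambda'$ from all $d$ coordinates. Let $\rd(\y)\coloneqq\rd_\theta(\y)$ for the least such $\theta$. Then $\rd(\y)\in\lambda'\Z^d$, and for this $\theta$,
\begin{equation}\label{eq:round}
\|\y'-\y\|<\lambda'\quad\Longrightarrow\quad\rd_\theta(\y')=\rd(\y).
\end{equation}
Every $\rd_\theta$ moves points by at most $\epsilon/200$.

The loop begins at $\x=\bxi$. A \emph{round} at $\x$ sets $\bm s_1=\bm0$ and performs the following steps for $k=1,\dots,m$.
\begin{enumerate}
\item Put $\bm u_k=\bm s_k/\sqrt{\|\bm s_k\|^2+m}$ and $\w_k=\rd(\bm u_k/4)$.
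\item If $f(\x-\w_k)\le f(\x)-\epsilon/16$, move to $\x-\w_k$ and begin a new round.
\item Otherwise, compute an estimate $\g_k$, specified later, and put $\bm s_{k+1}=\bm s_k+\g_k$.
\end{enumerate}
If a round ends without a move, the output is $\x$. From an admissible start there are at most $16\Delta/\epsilon$ moves, and we stop the loop if this number would be exceeded. Since $\|\w_k\|\le1/2$, we always have $\|\x-\bxi\|\le R-1$.

\begin{lemma}\label{lem:loop}
Suppose that a round at $\x$ ends without a move. Let $\bar\g_k\in\partial_1f(\x)$ satisfy
\begin{equation}\label{eq:target}
\langle\bar\g_k,\w_k\rangle\le f(\x)-f(\x-\w_k)+2\rho,\qquad k\in[m],
\end{equation}
and suppose that the errors $\bzeta_k\coloneqq\g_k-\bar\g_k$ satisfy
\begin{equation}\label{eq:err}
\max_k\|\bzeta_k\|\le1,\qquad\Big\|\sum_k\bzeta_k\Big\|\le\frac{\epsilon m}8,\qquad\sum_k\langle\bzeta_k,4\w_k\rangle\le\frac{\epsilon m}4 .
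\end{equation}
Then $\x$ is $(\epsilon,1)$-GAS.
\end{lemma}
\begin{proof}
The gradient of $\bm s\mapsto\sqrt{\|\bm s\|^2+m}$ is $m^{-1/2}$-Lipschitz and equals $\bm u_k$ at $\bm s_k$. Since $\|\g_k\|\le2$, we get
\[
\|\bm s_{m+1}\|\le3\sqrt m+\sum_k\langle\g_k,\bm u_k\rangle .
\]
We have $\|\bm u_k-4\w_k\|\le\epsilon/50$. As no move was made, \eqref{eq:target} gives $\langle\bar\g_k,4\w_k\rangle\le\epsilon/4+\epsilon/25$. Therefore
$\langle\g_k,\bm u_k\rangle\le\epsilon/4+2\epsilon/25+\langle\bzeta_k,4\w_k\rangle$, and
\[
\Big\|\frac1m\sum_k\bar\g_k\Big\|\le\frac3{\sqrt m}+\frac\epsilon4+\frac{2\epsilon}{25}+\frac\epsilon4+\frac\epsilon8<\epsilon .
\]
The vector on the left belongs to $\partial_1f(\x)$.
\end{proof}

\paragraph{Finding a Slope.}
Let $D_hf(\x)\coloneqq\big((f(\x+h\e_i)-f(\x))/h\big)_{i\in[d]}$, and put
\[
M\coloneqq\Big\lceil\frac{32d^2}{\epsilon^2}\Big\rceil,\qquad J\coloneqq\Big\lceil\frac{32}{\epsilon^2}\log\frac2\gamma\Big\rceil,\qquad\sigma_j\coloneqq\sigma M^{-j},\qquad h_j\coloneqq\frac{\epsilon\sigma_j}{4d}.
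\]
Call $\bxi$ \emph{flat} if $\|D_{h_j}f(\bxi)\|<\epsilon/4$ for all $0\le j<J$.

\begin{lemma}\label{lem:flat}
If a cube $Q$ of side $\sigma$ contains a point that is not $(\epsilon,1)$-GAS, then at most a fraction $\gamma/2$ of $Q$ is flat.
\end{lemma}
\begin{proof}
Subdivide $Q$ into nested cubes, with side $\sigma_j$ at level $j$. Fix a cube $C$ of level $j$, write $h=h_j$, and let $\E_C$ denote the mean over $C$. The diameter of $Q$ is at most $1$, so the hypothesis gives $\|\E_C\nabla f\|>\epsilon$.

For almost every $\x$, the $i$-th coordinate of $D_hf(\x)$ is the mean of $\partial_if(\x+s\e_i)$ over $s\in[0,h]$. Translating $C$ by $s\e_i$ changes the mean of $\partial_if$ by at most $2s/\sigma_j$. Hence
$\|\E_CD_hf-\E_C\nabla f\|\le\sqrt d\,h/\sigma_j\le\epsilon/4$.
By Jensen's inequality in each coordinate,
\[
\E_C\|D_hf\|^2\le\frac1{\vol C}\int_{C+[0,h]^d}\|\nabla f\|^2\le\Big(1+\frac h{\sigma_j}\Big)^d\le2 .
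\]
Let $p$ be the fraction of $C$ on which $\|D_hf\|\ge\epsilon/2$. By Cauchy--Schwarz,
$3\epsilon/4\le\E_C\|D_hf\|\le\epsilon/2+\sqrt{2p}$, so $p\ge\epsilon^2/32$.

The map $D_hf$ is $(2\sqrt d/h)$-Lipschitz. On a child of $C$, it therefore varies by at most $2d\sigma_j/(hM)\le\epsilon/4$. It follows that at least a fraction $\epsilon^2/32$ of the children of $C$ contain no flat point. This holds for every cube of every level $j<J$, so the flat fraction of $Q$ is at most $(1-\epsilon^2/32)^J\le\gamma/2$.
\end{proof}

\paragraph{A Fingerprint of the Start.}
Let $\alpha\coloneqq\epsilon/(4\sqrt d)$ and $q\coloneqq\lceil\log_2(32/\alpha)\rceil$, and let $B$ be a positive integer to be chosen later. Suppose that $\bxi$ is admissible and not flat. Take the first pair $(i,h)$, with $h\in\{h_0,\dots,h_{J-1}\}$, for which
\[
|f(\bxi+h\e_i)-f(\bxi)|\ge\alpha h.
\]
Put $\varphi(t)=f(\bxi+t\e_i)$, and let $b\ge0$ be the least integer with $2^bh\ge2\Delta/\alpha$.

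If the average slope of $\varphi$ on $[0,h]$ is at most $-\alpha$, consider $[0,2^bh]$. There the average slope is at least $-\alpha/2$, by admissibility. Bisecting $b$ times and keeping the half with the larger slope gives an integer $a$ such that the slope on $[ah,(a+1)h]$ is at least $-\alpha/2$. If the slope on $[0,h]$ is at least $\alpha$, we bisect $[-2^bh,0]$ instead and keep the smaller slope, which is at most $\alpha/2$. Ties are always broken to the left. In both cases, the $2$-Lipschitz function
\[
Y(\x)\coloneqq f(\x+ah\e_i)-f(\x)
\]
satisfies $|Y(\bxi+h\e_i)-Y(\bxi)|\ge\alpha h/2$. The values of $Y$ are differences of values of $f$, so the algorithm can compute them.

Now bisect $[0,h]$ another $qB$ times, keeping the half on which $t\mapsto Y(\bxi+t\e_i)$ has the larger absolute increment. After $qj$ steps, we have an interval $[t_j,t_j+r_j]$ with $r_j=2^{-qj}h$ and
\begin{equation}\label{eq:steep}
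\big|Y(\bxi+(t_j+r_j)\e_i)-Y(\bxi+t_j\e_i)\big|\ge\frac{\alpha r_j}2 .
\end{equation}
Let $y_j\coloneqq\lfloor4Y(\bxi+t_j\e_i)/(\alpha r_j)\rfloor$. The \emph{fingerprint} of $\bxi$ is $\big(i,h,a,(t_j,y_j)_{j\in[B]}\big)$.

\begin{lemma}\label{lem:print}
All fingerprints lie in a set $\mathcal S$, independent of $f$ and $\bxi$, with
\[
\log|\mathcal S|=O(\ell B+\ell J+\ell_\sigma).
\]
Given $(i,h)$, the same bound holds for the number of function values used. For every $f$ and every cube $Q$ of side $\sigma$, the starts with a given fingerprint form at most a fraction $2^{1-B}$ of $Q$.
\end{lemma}
\begin{proof}
We have $q=O(\ell)$, $b=O(\ell J+\ell_\sigma)$ and $|a|\le2^b$. There are $dJ$ choices of $(i,h)$ and $2^{qB}$ choices of $(t_j)_j$. Since $|Y|\le2^bh$, we have $|y_1|=O(2^{b+q}/\alpha)$. Since $|t_j-t_{j-1}|\le r_{j-1}$, we have $|y_j-2^qy_{j-1}|=O(2^q/\alpha)$. This proves the first two claims.

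Let $E\subseteq Q$ be the set of starts with a given fingerprint. They all share the same function $Y$. We claim that the $2^B$ translates
\[
E+\Big(\sum_{j\in I}r_j\Big)\e_i,\qquad I\subseteq[B],
\]
are pairwise disjoint. Suppose that two of them meet, and let $j$ be the first index at which their index sets differ. Then there are $\bxi,\bxi'\in E$ with
\[
\bxi'=\bxi+(r_j+r)\e_i,\qquad|r|\le\sum_{j'>j}r_{j'}\le\frac{\alpha r_j}{16}.
\]
The Lipschitz bound gives $|Y(\bxi'+t_j\e_i)-Y(\bxi+(t_j+r_j)\e_i)|\le\alpha r_j/8$. Equality of the fingerprints gives $|Y(\bxi'+t_j\e_i)-Y(\bxi+t_j\e_i)|<\alpha r_j/4$. Together these contradict \eqref{eq:steep}.

All the translates lie in $Q+[0,h]\e_i$, whose volume is at most $2\vol Q$. Hence $2^B\vol E\le2\vol Q$.
\end{proof}

\paragraph{A Table of Stencils.}
A \emph{tape} is a list $(P_1,\dots,P_m)$ of stencils of size $n$. With a tape, every round uses
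\[
\g_k=G_{P_k}f(\x,\w_k),\qquad\text{and we take}\qquad\bar\g_k=\bar Gf(\x,\w_k).
\]
By Fact~\ref{fct:G}(a), $\bar\g_k$ lies in $\partial_1f(\x)$ and satisfies \eqref{eq:target}. Call a tape \emph{sound} for $(f,\bm c)$ if, for every $\x\in\B_R(\bm c)$, the round at $\x$ with step 2 omitted satisfies \eqref{eq:err}.

\begin{lemma}\label{lem:table}
There is an integer $V=2^{O(d\ell)}$ with the following property. To the elements of any finite set $\mathcal S$ one can assign tapes with
$n=O\big(\log|\mathcal S|+(d+m)\ell\big)$
so that, for every $1$-Lipschitz $f$ and every $\bm c$, fewer than $V$ elements have a tape that is not sound for $(f,\bm c)$.
\end{lemma}
\begin{proof}
After a translation and the subtraction of a constant, $\bm c=\bm0$ and $f(\bm0)=0$. Let $\eta\coloneqq\rho\lambda'/(4dm)$, and let $\mathcal X\subseteq\B_R(\bm0)$ be an $\eta$-net of size $2^{O(d\ell)}$. Classify the $1$-Lipschitz functions vanishing at $\bm0$ by their values on an $(\eta/3)$-net of $\B_{R+1}(\bm0)$, rounded down to multiples of $\eta/3$. Functions in one class differ by at most $\eta$ on that ball. The number of classes is at most $2^V$ for an integer $V=2^{O(d\ell)}$. Let $\mathcal F$ contain one function from each class.

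\emph{Model rounds.} A model round is specified by $\hat f\in\mathcal F$, $\hat\x\in\mathcal X$ and shifts $\theta_1,\dots,\theta_m$. It is the round for $\hat f$ at $\hat\x$, with step 2 omitted and with $\rd_{\theta_k}$ in step 1. Fix a model round and draw the stencils of the tape independently at random. Then $\w_k$ depends only on $P_1,\dots,P_{k-1}$. Let $\bm a_k$ be vectors of norm at most $2$ with the same dependence. Applying Fact~\ref{fct:G}(b) conditionally and then Markov's inequality, and using $m\epsilon^2\ge1$, we obtain
\[
\mathbb P\Big(\langle\bzeta_k,\bm a_k\rangle>\frac14\Big)\le e^{-cn},\qquad
\mathbb P\Big(\sum_k\langle\bzeta_k,\bm a_k\rangle>\frac{\epsilon m}{32}\Big)\le e^{-cn}
\]
for an absolute $c>0$. We use these bounds with $\bm a_k=4\w_k$, and with all $\bm a_k$ equal to one point of a $\frac12$-net of $\mathbb S^{d-1}$ of size at most $5^d$. Except with probability $(m+2)5^de^{-cn}$, the model round satisfies \eqref{eq:err} with all right-hand sides halved.

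Call a tape \emph{good for $\hat f$} if this holds for all $|\mathcal X|(d+1)^m$ model rounds of $\hat f$. For a suitable $n$ as in the statement, a random tape fails to be good with probability at most $1/(4|\mathcal S|)$.

\emph{The table.} Assign independent random tapes to the elements of $\mathcal S$. For fixed $\hat f$, the probability that at least $V$ of them are not good is at most $|\mathcal S|^V(4|\mathcal S|)^{-V}=4^{-V}$. As $|\mathcal F|\le2^V$, some assignment has fewer than $V$ such tapes for every $\hat f\in\mathcal F$.

\emph{Good tapes are sound.} Let $\hat f$ represent the class of $f$, and take a tape that is good for $\hat f$. Given $\x\in\B_R(\bm0)$, choose $\hat\x\in\mathcal X$ within $\eta$ of it. Compare the round for $f$ at $\x$ with the model round at $(\hat f,\hat\x)$ that has the same shifts.

As long as their vectors $\w_k$ agree, Fact~\ref{fct:G}(c) shows that their vectors $\g_k$, and also their vectors $\bar\g_k$, differ by at most $2d\eta/\rho=\lambda'/(2m)$. So their vectors $\bm s_{k+1}$, and hence $\bm u_{k+1}/4$, differ by less than $\lambda'$. By \eqref{eq:round}, their vectors $\w_{k+1}$ agree as well. By induction, all $\w_k$ agree, and the errors $\bzeta_k$ differ by at most $\lambda'/m\le\epsilon/16$. The halved bounds for the model round now imply \eqref{eq:err}.
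\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The integer $V$ in Lemma~\ref{lem:table} does not depend on $\mathcal S$. So we may first set $B\coloneqq\lceil\log_2(4V/\gamma)\rceil$, then take $\mathcal S$ from Lemma~\ref{lem:print}, and finally fix the table. If $\bxi$ is flat, the algorithm outputs $\bxi$. Otherwise, it computes the fingerprint and runs the descent loop with the corresponding tape. It uses only values of $f_{\bxi}$, so it belongs to $\Adet$.

Fix $f$ and a cube $Q$ of side $\sigma$ with center $\bm c$. By Lemma~\ref{lem:flat}, the flat starts that are not GAS form at most a fraction $\gamma/2$ of $Q$. From an admissible start that is not flat, the loop stays in $\B_R(\bm c)$. By Lemma~\ref{lem:loop}, it succeeds if its tape is sound for $(f,\bm c)$. By Lemmas~\ref{lem:print} and~\ref{lem:table}, the starts whose tape is not sound form at most a fraction $V2^{1-B}\le\gamma/2$ of $Q$.

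Finally, $\ell B+\ell J+\ell_\sigma=O(N)$ and $n=O(N)$. The flatness test takes $O(dJ)$ values, the fingerprint takes $O(N)$, and the loop takes $O((1+\Delta/\epsilon)mn)$.
\end{proof}

\paragraph{A Single Stencil.}
The second method rests on the fact that one stencil can be accurate at most points for all Lipschitz functions.

\begin{lemma}\label{lem:one}
For every $p\in(0,1)$, there is a stencil $P$ of size $(2d/(\epsilon p))^{O(1)}$ with the following property. For every $1$-Lipschitz $f$, every $\|\w\|\le1/2$ and every $\tau>0$, the inequality
\[
\|G^\tau_Pf(\y,\w)-\bar G^\tau f(\y,\w)\|>\epsilon/32
\]
holds for at most a fraction $p$ of the points $\y$ of any cube of side $d\tau$.
\end{lemma}
\begin{proof}
By scaling, let $\tau=1$. The operator $f\mapsto G_Pf(\cdot,\w)-\bar Gf(\cdot,\w)$ is a convolution with a vector measure supported in $\B_1(\bm0)$. Its Fourier multiplier is $(d/\rho)\bm\chi(\bm\omega,\w)$, where $\bm\chi$ is the mean over $P$ minus the expectation of
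\[
\mathrm i\,e^{-\mathrm it\langle\bm\omega,\w\rangle}\sin(\rho\langle\bm\omega,\p\rangle)\,\p .
\]
Let $\kappa\in(0,1)$. This vector has norm at most $1$ and is $O(1/\kappa)$-Lipschitz in $(\bm\omega,\w)$ on $\B_{1/\kappa}(\bm0)\times\B_{1/2}(\bm0)$. Apply Hoeffding's inequality to its $2d$ real coordinates at the points of a net with mesh a small multiple of $\kappa^2$. This yields a stencil of size $O(d^2\kappa^{-2}\log(2/\kappa))$ with $\|\bm\chi\|\le\kappa$ on that set. Since $\|\bm\chi\|\le2$ everywhere, we have $\|\bm\chi(\bm\omega,\w)\|\le2\kappa\max\{1,\|\bm\omega\|\}$ for all $\bm\omega$.

Let $C$ be a cube of side $d$, and let $C'$ be the concentric cube of side $d+2$. We may assume that $f$ vanishes at their center. Replacing $f$ by $F\coloneqq f\cdot\max\{0,1-\dist(\cdot,C')\}$ does not change the error on $C$. Both $|F|$ and $\|\nabla F\|$ are $O(d^{3/2})$, and $F$ vanishes outside a set of volume $(d+4)^d\le e^4\vol C$. By Plancherel's theorem,
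\[
\int_C\|G_Pf-\bar Gf\|^2\le\frac{4\kappa^2d^2}{\rho^2}\int\big(F^2+\|\nabla F\|^2\big)=O\Big(\frac{\kappa^2d^5}{\epsilon^2}\Big)\vol C .
\]
Take $\kappa$ to be a small multiple of $\epsilon^2\sqrt p/d^{5/2}$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
In this proof, let $M$ be the least power of two with $M\ge64d^{5/2}/(\rho\epsilon)$. Put $\tau_j=M^{-j}$, $\beta=\epsilon/32$ and $p=(4M)^{-1/\beta}$, and take $P$ from Lemma~\ref{lem:one}. Let $j_0$ be the least integer with $d^2\tau_{j_0}\le\sigma$. The integer $J$ is chosen below.

We run the descent loop with the following estimate for the pair $(\x,\w)$. Bisect the segment from $\x$ to $\x-\w$, always keeping the half along which $f$ drops less. This gives nested segments from $\y_j$ to $\y_j-\tau_j\w$ with
\[
f(\y_j)-f(\y_j-\tau_j\w)\le\tau_j\big(f(\x)-f(\x-\w)\big).
\]
For $j_0\le j<j_0+J$, project $G^{\tau_j}_Pf(\y_j,\w)$ onto the unit ball. The estimate $\g$ is the mean of these $J$ vectors.

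Let $\bar\g$ be the mean of the corresponding vectors $\bar G^{\tau_j}f(\y_j,\w)$. By Fact~\ref{fct:G}(a), it lies in $\partial_1f(\x)$ and satisfies \eqref{eq:target}. Call scale $j$ \emph{bad} if $\|G^{\tau_j}_Pf(\y_j,\w)-\bar G^{\tau_j}f(\y_j,\w)\|>\epsilon/16$. If fewer than $\beta J$ scales are bad, then $\|\g-\bar\g\|\le\epsilon/16+2\beta=\epsilon/8$. If this holds for all estimates, then so does \eqref{eq:err}, and the output is GAS.

The vectors $\x-\bxi$ and $\w$ lie in $\lambda'\Z^d\cap\B_R(\bm0)$. Hence the data $\big(\w,(\y_j-\bxi)_j\big)$ take at most $2^{O(d\ell)}M^{j_0+J}$ values. Fix one value, so that the error at scale $j$ becomes a function of $\bxi$. Enclose the given cube $Q$ in a cube $Q'$ whose side is a multiple of $d\tau_{j_0}$ and is at most $\sigma(1+1/d)$. Then $\vol Q'\le e\vol Q$. Subdivide $Q'$ into nested cubes, with side $d\tau_j$ at level $j$, and let $\bxi$ be uniform in $Q'$.

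Let $E_j$ be the event that the level-$(j+1)$ cube of $\bxi$ contains a start for which scale $j$ is bad. By Fact~\ref{fct:G}(c), the error at scale $j$ varies by at most $2d^{5/2}/(\rho M)\le\epsilon/32$ on that cube. So $E_j$ implies that the error at $\bxi$ exceeds $\epsilon/32$. By Lemma~\ref{lem:one}, $E_j$ has probability at most $p$ given the level-$j$ cube of $\bxi$, and this cube determines all earlier events $E_{j'}$. Therefore at least $\beta J$ of the events occur with probability at most $2^Jp^{\beta J}=(2M)^{-J}$.

By a union bound over the data, the method fails on at most a fraction $2^{O(d\ell)}M^{j_0}2^{-J}$ of $Q$. Since $M^{j_0}\le Md^2/\sigma$, this is at most $\gamma$ for some $J=O(d\ell+\ell_\sigma+\log(1/\gamma))$. There are $O((1+\Delta/\epsilon)m)$ estimates. Each takes $O((j_0+J)\log M+J|P|)$ function values, with $d^{O(1)}$ operations per value.
\end{proof}

\subsubsection{Hardness Results}

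\paragraph{Arbitrary Initial Distributions.}
We first construct the sawtooth.

\begin{lemma}\label{lem:saw}
Let $a_1,\dots,a_T\in\R$, $\beta\in(0,1)$ and $\eta>0$. There are a periodic, continuous, piecewise linear $\psi:\R\to[0,\eta]$ with slopes in $[-2/\beta,1]$, and a set $U$ with the same period and density at least $1-2\beta$, such that for all $u\in U$ and $t\in[T]$,
\[
\psi(u+a_t+s)=\psi(u)+s\qquad\text{for all sufficiently small }|s|.
\]
\end{lemma}
\begin{proof}
The additive group generated by $1,a_1,\dots,a_T$ has a basis $b_1,\dots,b_r$ that is linearly independent over $\mathbb Q$. Let
\[
\Phi\coloneqq\Big\{\sum_jn_jb_j:n_j\in\{0,\dots,M-1\}\Big\},\qquad
\Phi^\circ\coloneqq\{\phi\in\Phi:\phi+a_t\in\Phi\text{ for all }t\}.
\]
Take the integer $M$ so large that $|\Phi^\circ|\ge(1-\beta)|\Phi|$.

By Kronecker's theorem \cite[Theorem 444]{HW}, the points $\omega(b_1,\dots,b_r)$ with $\omega>1/\eta$ are dense modulo $\Z^r$. Choose $\omega$ so that each $\omega b_j$ is within $\beta/(4rM^{r+1})$ of $M^{-j}$ modulo $1$. The sums $\sum_jn_jM^{-j}$ run exactly once through the multiples of $M^{-r}$ in $[0,1)$. With $h\coloneqq1/(\omega M^r)\le\eta$, the set $\Lambda\coloneqq\Phi+\omega^{-1}\Z$ therefore consists of exactly one point within $\beta h/4$ of each multiple of $h$.

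Put $\psi(y+s)=s$ for $y\in\Lambda$ and $0\le s\le(1-\beta)h$. The remaining gaps have length at least $\beta h/2$, and on them we interpolate linearly. The set
\[
U\coloneqq\Phi^\circ+\omega^{-1}\Z+\big(0,(1-\beta)h\big)
\]
has density at least $(1-\beta)^2$. The required identity holds because $\Phi^\circ+\omega^{-1}\Z+a_t\subseteq\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Answer the $t$-th query of $A$ with the germ of $\z\mapsto2\epsilon(z_1-z^{(t)}_1)$. This fixes $\z^{(1)}=\bm0,\dots,\z^{(T)}$. There is a unit vector $\bm v$ orthogonal to $\e_1$ and to all $\z^{(t)}$. In case (i), this follows by counting dimensions. In case (ii), all queries are multiples of $\e_1$, and we take $\bm v=\e_2$.

Apply Lemma~\ref{lem:saw} with $a_t=z^{(t)}_1$, $\beta=\gamma/4$ and $\eta=\delta$. Let $H=4\delta/\gamma$. For phases $\theta_1,\theta_2\in\R$, define
\[
W(\x)\coloneqq\dist\big(\langle\bm v,\x\rangle+\theta_2,\,2H\Z\big),\qquad
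f(\x)\coloneqq2\epsilon\Big(W(\x)+\psi\big(x_1-W(\x)+\theta_1\big)\Big).
\]
Then $0\le f\le2\epsilon(H+\delta)\le\Delta$. Almost everywhere, $\nabla f=2\epsilon\big(\psi'\e_1\pm(1-\psi')\bm v\big)$, which has norm at most $2\sqrt2\,\epsilon(1+8/\gamma)\le L$.

Call $\bxi$ \emph{trapped} if
\[
\xi_1-W(\bxi)+\theta_1\in U\qquad\text{and}\qquad\dist\big(\langle\bm v,\bxi\rangle+\theta_2,H\Z\big)>\delta.
\]
For independent phases that are uniform over a period, each $\bxi$ is trapped with probability at least $1-2\beta-2\delta/H=1-\gamma$. By Fubini's theorem, we can fix phases for which the trapped set has $\mu$-measure at least $1-\gamma$.

Let $\bxi$ be trapped. For small $\y$, put $s=W(\bxi+\y)-W(\bxi)$. Since $\bm v\perp\z^{(t)}$, Lemma~\ref{lem:saw} gives
\[
f(\bxi+\z^{(t)}+\y)-f(\bxi)=2\epsilon\big(s+(y_1-s)\big)=2\epsilon y_1 .
\]
Thus $f_{\bxi}$ has the germs used above. By induction on $t$, the iterates from $\bxi$ are $\bxi+\z^{(t)}$.

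On a neighborhood of the $\delta$-ball around each iterate, $W$ is affine with gradient $\bm v'\in\{\bm v,-\bm v\}$. Every gradient of $f$ there has inner product $2\epsilon$ with $\e_1+\bm v'$. The same holds for all of $\partial_\delta f(\x^{(t)})$. Hence $\dist(\bm0,\partial_\delta f(\x^{(t)}))\ge\sqrt2\,\epsilon>\epsilon$.
\end{proof}

\paragraph{Tiny Perturbations.}
Here the resisting oracle has to remain valid on balls of a prescribed radius.

\begin{proof}[Proof of Theorem~\ref{thm:tiny}]
Normalize $L=\delta=1$, so that $\Delta\ge2$ and $\epsilon<1/10$. Let $r_t=(8T)^{-t}$, and write $a_t=z^{(t)}_1$. Starting from the identity $S_0$, we build functions $S_t:\R\to\R$ that are constant within distance $r_t$ of each of $a_1,\dots,a_t$.

If $a_t$ is within $r_{t-1}/2$ of an earlier $a_s$, put $S_t=S_{t-1}$. Otherwise, put $S_t=S_{t-1}\circ\pi_t$. Here $\pi_t$ equals $a_t$ within distance $r_t$ of $a_t$, is the identity beyond distance $r_{t-1}/4$, and is linear in between. In both cases, the values at earlier points $a_s$ are unchanged. Put $c_t=S_t(a_t)$, and answer the $t$-th query with the germ of $\z\mapsto(z_1-c_t)/5$. Note that $c_1=0$.

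Each $\pi_t$ is $(1-\frac1{2T})^{-1}$-Lipschitz and moves points by at most $r_t$. With $r=r_T$, it follows that
\begin{equation}\label{eq:c}
|c_s-c_t|\le2|a_s-a_t|,\qquad|a_t-c_t|\le1,\qquad c_s\ne c_t\ \Rightarrow\ |a_s-a_t|\ge r .
\end{equation}

Let $\bm v=\frac12\e_1+\frac{\sqrt3}2\bm u$, where $\bm u$ is uniform on the unit sphere of $\e_1^\perp$. For a unit vector $\bm n$, we have $\mathbb P(\langle\bm u,\bm n\rangle>1/4)\le e^{-(d-1)/32}$ \cite[Lemma 2.2]{Ball}. There are fewer than $T^2$ ordered pairs of distinct queries. So some $\bm v$ satisfies
\[
|\langle\bm v,\z^{(s)}-\z^{(t)}\rangle|\le\tfrac34\|\z^{(s)}-\z^{(t)}\|\qquad\text{for all }s,t.
\]
Define $K_t\coloneqq\B_{r/16}(\z^{(t)})-[0,\infty)\bm v$ and
\[
F(\x)\coloneqq x_1+\min_{t\in[T]}\big\{4\dist(\x,K_t)-c_t\big\},\qquad f\coloneqq\tfrac15\max\{F,-8\}.
\]
The function $F$ is $5$-Lipschitz. Each $\dist(\cdot,K_t)$ is nondecreasing along $\bm v$, so $\langle\nabla F,\bm v\rangle\ge1/2$ wherever $\nabla F$ exists.

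Let $\x\in\B_{r/16}(\z^{(s)})$, and suppose that $c_t>c_s$. By \eqref{eq:c}, $D\coloneqq\|\z^{(s)}-\z^{(t)}\|\ge r$, and
\[
4\dist(\x,K_t)\ge4\Big(\frac{\sqrt7}4D-\frac r8\Big)\ge2D\ge c_t-c_s .
\]
Hence $F(\x)=x_1-c_s$ on this ball.

Let $Q$ be the cube of side $\sigma$ centered at $\bm0$. It lies in $\B_{r/32}(\bm0)$, and its points are admissible. For $\bxi\in Q$, the function $f_{\bxi}$ has the germs used above, so the iterates are $\bxi+\z^{(t)}$. At these points $|F|\le2$, so $F\ge-7$ on the unit balls around them. The truncation is inactive there, and $\dist(\bm0,\partial_1f(\x^{(t)}))\ge1/10>\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Run the algorithm of Theorem~\ref{thm:upper} repeatedly from the same start, with $\gamma=2^{-i}$ in run $i$, and query each output. Run $i$ takes $O(i(d\log^2d+\ell_\sigma))$ calls. The probability that no earlier output is GAS is at most $2^{1-i}$. Summing over $i$ gives the upper bound. The admissible starts from which all runs fail form a null set in every cube.

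Theorem~\ref{thm:lower} with $\gamma=1/2$ gives $\mathcal T(d,\sigma)\ge d/2$. This proves the lower bound unless $\ell_\sigma$ exceeds a large multiple of $d$. In that case, $T=\lfloor\ell_\sigma/(4\log\ell_\sigma)\rfloor$ satisfies the hypotheses of Theorem~\ref{thm:tiny}, so $\mathcal T(d,\sigma)>T$ as well.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

At fixed accuracy, the oracle complexity of GAS is exponential in $d$ for deterministic algorithms and independent of $d$ for randomized ones. We have shown that it is linear in $d$, up to logarithms, when the only randomness is an unobserved shift of the start. The linear lower bound of \cite{TS,JKLSZ} is thus the part of the deterministic hardness that survives perturbation.

Three questions remain. First, our stencils are obtained by the probabilistic method, and the table-free method is polynomial only for fixed $L/\epsilon$. An explicit method with the rate of Theorem~\ref{thm:upper} would be of interest. Second, both algorithms examine $f$ at scales that are exponentially small in $d$. We do not know whether polynomial smoothed complexity is possible when function values have inverse-polynomial errors. Third, our bounds match in $d$ and $\sigma$ up to logarithmic factors, but the optimal joint dependence on $d$, $\epsilon$ and $\delta$ is open.

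\end{document}
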